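\documentclass[conference]{IEEEtran}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\begin{document}

\title{Stochastic Mirror Descent with Few Column Reads \\
for Quadratically Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized Mirror Descent (MD) solves a convex quadratic problem on the
$n$-dimensional simplex to accuracy $\e$ by sampling about $\e^{-2}$ matrix
columns. We show that, for a problem with $m$ quadratic functions, the same
run can be reproduced while only about $\sqrt m/\e$ of these columns are read
in full. For $n\ge\max\{m,\e^{-2}\}$ the resulting cost is
$n\min\{\sqrt m/\e,\e^{-2}\}$ operations up to logarithmic factors, and we
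prove a matching lower bound for all randomized methods.
\end{abstract}

\section{Introduction}

When the dimension $n$ is huge, even one product of an $n\times n$ matrix with
a vector may be too expensive. On the simplex there is a standard remedy: the
current point is treated as a probability distribution, and one column drawn
from it replaces the product. Bayandina \cite{bay} illustrates stochastic
Mirror Descent (MD) with functional constraints on this example; see also
\cite{bdgst}. The method makes about $\e^{-2}$ steps and reads a column at each
of them. For a general stochastic oracle this number of steps is optimal.

We ask whether MD has to read the columns that it samples, and how the answer
depends on the constraints. We allow $m$ convex quadratic functions in total,
namely an objective and $m-1$ constraints. Several quadratic constraints
appear, for instance, in multiple kernel learning \cite{mkl}. For $m\ge2$ and
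$n\ge\max\{m,\e^{-2}\}$ we prove that both the number of operations and the
number of matrix entries needed to solve the problem are
\begin{equation}\label{main}
  \widetilde\Theta\Big(n\min\Big\{\frac{\sqrt m}{\e},\frac1{\e^2}\Big\}\Big),
\end{equation}
where the tilde hides logarithmic factors. Thus reading every sampled column is
optimal only when there are about $\e^{-2}$ constraints or more.

To our knowledge, the best earlier bound for general $m$ in this range is
$\widetilde O((n+m)/\e^2)$, given by randomized primal-dual MD
\cite{gk,njls,chw,btn}. Without constraints, the Frank--Wolfe method needs
$O(n/\e)$ operations \cite{clarkson}. Variance reduction and ball acceleration
\cite{cjst,cjjs} improve the dependence on $\e$, but they use exact values or
gradients of all the functions, which here cost $mn^2$ operations at a dense
point. The lower bounds of \cite{chw} concern linear classification and
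enclosing balls with access to the coordinates of the data points.

Our method combines three known tools. Running MD by rejection sampling from a
rough approximation of the iterate is the idea of the quantum algorithm in
\cite{bouland}. We maintain the approximation with the self-balancing walk of
\cite{als}, applied block by block as in kernel coresets and kernel thinning
\cite{pt,dm,sdm}. The acceptance test is split into factors that are rarely
evaluated, as in \cite{mkk,cornish}. The lower bound uses Gram matrices of
random basis vectors, as in \cite{fwy}, and the change of measure of
\cite{auer}. Our contribution is the exact simulation of MD from a thinned
sequence of columns, together with both sides of (\ref{main}).

Section II fixes the problem and the model of computation. Section III
describes the method and estimates its cost, and Section IV proves the lower
bound. Section V returns to the example of \cite{bay} and gives an application
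to matrix games.

\section{Preliminaries and Problem Statement}

Let $S_n(1)=\{x\in\mathbb R^n_+:\sum_i x_i=1\}$, and let $\|\cdot\|$ be the
Euclidean norm. For $j=1,\dots,m$ put
$$g_j(x)=\tfrac12\langle x,A_jx\rangle+\langle b_j,x\rangle,$$
where $A_j$ is symmetric positive semidefinite and all entries of $A_j$ and
$b_j$ lie in $[-1,1]$. On the simplex a constant term can be absorbed in $b_j$.
The problem is
\begin{gather}
  f(x)=g_1(x)\rightarrow\min_{x\in S_n(1)},\label{pf}\\
  \mathrm{s.t.}\quad g_j(x)\le0,\quad j=2,\dots,m.\label{pg}
\end{gather}
We assume that it is feasible and denote its optimal value by $f_*$. No Slater
condition is imposed. A point $x\in S_n(1)$ is an \emph{$\e$-solution} if
$f(x)\le f_*+\e$ and $g_j(x)\le\e$ for all $j\ge2$.

Reading an entry $A_j(i,l)$ or $b_j(i)$ at a chosen position costs one
operation. So do real arithmetic, comparisons, elementary functions and drawing
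a uniform random number. No factorization of $A_j$ is given. The symbol
$\widetilde O$ hides powers of the logarithms of the parameters, including the
inverse of the failure probability $\delta$.

Write $A_j^{\langle l\rangle}$ for the $l$th column of $A_j$. With a pair
$a=(j,l)$ we associate the \emph{column}
$$c_a=A_j^{\langle l\rangle}+b_j,\qquad \|c_a\|_\infty\le2 .$$
If $l$ is drawn from $x$, then $\E c_{(j,l)}=\nabla g_j(x)$. Given pairs
$a_1,a_2,\dots$, MD with the entropy and a stepsize $h$ produces the points
\begin{equation}\label{md}
  x^k_i\propto\exp(-hs^k(i)),\qquad s^k=\sum_{t<k}c_{a_t}.
\end{equation}
For every $x\in S_n(1)$ they satisfy the standard inequality \cite{njls}
\begin{equation}\label{regret}
  \sum_{k=1}^N\langle c_{a_k},x^k-x\rangle\le
  \frac{\ln n}{h}+\frac h2\sum_{k=1}^N\|c_{a_k}\|_\infty^2,
\end{equation}
which is valid for arbitrary vectors in place of the columns.

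A \emph{sampled run} of length $N$ is a process of the following kind. At step
$k$, two independent indices are drawn from $x^k$. Then $a_k$ is chosen by an
arbitrary rule, which may use its own random numbers and all indices drawn so
far. A direct implementation costs $O(nN)$ operations, apart from the work of
the rule.

The speedup rests on the following representation, which is used only in the
analysis. Write $A_j(i,l)=\langle\phi_{ji},\phi_{jl}\rangle$ with
$\phi_{ji}\in\mathbb R^n$ and $\|\phi_{ji}\|\le1$. In the direct sum of $m$
copies of $\mathbb R^n\oplus\mathbb R$, let $v_{(j,l)}$ equal $(\phi_{jl},1)$
in the $j$th copy and zero in the others. Put
$$u_0=\big((0,1)\big)_{j=1}^m,\qquad
  u_i=\big((\phi_{ji},b_j(i))\big)_{j=1}^m .$$
Then $\|v_a\|^2\le2$, $\|u_i\|^2\le2m$ for $0\le i\le n$, and
\begin{equation}\label{factor}
  \langle u_0,v_a\rangle=1,\qquad
  \langle u_i,v_a\rangle=c_a(i)\quad(i\ge1).
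\end{equation}
The product $\kappa(a,a')=\langle v_a,v_{a'}\rangle$ costs $O(1)$ operations:
for $a=(j,l)$ and $a'=(j',l')$ it equals $A_j(l,l')+1$ if $j=j'$, and zero
otherwise.

\section{Mirror Descent with Few Column Reads}

To draw from (\ref{md}) by rejection, it suffices to store $s^k$ with an error
of order $1/h$. We therefore halve the sequence of pairs repeatedly, double the
weight of the survivors each time, and read only the columns that survive to
the end.

Let $0<h\le1$, $h^2N\ge1$ and $0<\delta<1$. Put
$$\Lambda=\ln(120nN^2/\delta),\qquad\Gamma=4\Lambda\sqrt m .$$
If $h\Gamma>1/2$, we use the direct implementation. Otherwise let $L\ge1$ be
the largest integer with $2^Lh\Gamma\le1$, and let
$$B=\lceil2L\Gamma hN\rceil .$$
Each level $r=0,\dots,L-1$ keeps the pairs that have reached it, with their
signs, in consecutive blocks of $B$ pairs. The last block may be incomplete.
For a block $\beta$ of level $r$ denote
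$$D_\beta=2^r\sum_{(a,\sigma)\in\beta}\sigma c_a,\qquad
  \theta_\beta=2^rh\Gamma .$$
The vectors $D_\beta$ are not stored. One coordinate of $D_\beta$ can be
computed in $O(B)$ operations, and we call this \emph{opening} the block. We
store one vector $\tilde s$, initially zero, and a binary tree of partial sums
of the weights $\exp(-h\tilde s(i))$.

\begin{algorithm}[H]
\caption{Sampling from the MD iterate}\label{sampler}
\begin{algorithmic}[1]
\Procedure{Insert}{$a$}
  \For{$r=0,\dots,L-1$}
    \State $\beta\gets$ incomplete block of level $r$ (new if none)
    \State $\mu\gets-\frac1{4\Lambda}
           \sum_{(a',\sigma')\in\beta}\sigma'\kappa(a,a')$
    \State clip $\mu$ to $[-1,1]$
    \State draw $\sigma\in\{-1,1\}$ with mean $\mu$
    \State append $(a,\sigma)$ to $\beta$
    \State \textbf{if} $\sigma=-1$ \textbf{then return}
  \EndFor
  \State $\tilde s\gets\tilde s+2^Lc_a$ and rebuild the tree
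\EndProcedure
\Procedure{Sample}{}
  \Repeat
    \State propose $i$ with probability $\propto\exp(-h\tilde s(i))$
    \For{each block $\beta$}
      \State draw $U$ uniformly from $[0,1]$
      \If{$U>\exp(-2\theta_\beta)$}
        \State compute $D_\beta(i)$
        \State reject $i$ if $U>\exp(hD_\beta(i)-\theta_\beta)$
      \EndIf
    \EndFor
  \Until{$i$ is not rejected}
  \State\Return $i$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The first lemma is a form of the theorem of Alweiss, Liu and Sawhney
\cite{als}. We include the proof to fix the constants.

\begin{lemma}\label{walk}
Let $v_1,\dots,v_T$ be fixed vectors with $\|v_t\|^2\le2$. Let $w_0=0$ and
$w_t=w_{t-1}+\sigma_tv_t$, where the conditional mean of the sign $\sigma_t$ is
$-\langle w_{t-1},v_t\rangle/(4\Lambda)$, clipped to $[-1,1]$. With probability
at least $1-2T(n+2)e^{-\Lambda}$,
$$|\langle u_i,w_t\rangle|\le\Gamma\quad\text{for all }0\le i\le n,\ t\le T.$$
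\end{lemma}
\begin{IEEEproof}
Let $E_t$ be the event that no clipping occurs at steps $1,\dots,t$. It is
determined by $\sigma_1,\dots,\sigma_{t-1}$. We claim that for every $u$
\begin{equation}\label{mgf}
  \E\big[1_{E_t}e^{\langle u,w_t\rangle}\big]\le e^{2\Lambda\|u\|^2}.
\end{equation}
This holds for $t=0$. Put $u'=u-\langle u,v_t\rangle v_t/(4\Lambda)$. By
Hoeffding's lemma for $\sigma_t$, the left side of (\ref{mgf}) is at most
$$e^{\langle u,v_t\rangle^2/2}\,
  \E\big[1_{E_{t-1}}e^{\langle u',w_{t-1}\rangle}\big].$$
Since $\|v_t\|^2\le4\Lambda$, we have
$2\Lambda\|u'\|^2\le2\Lambda\|u\|^2-\langle u,v_t\rangle^2/2$, and (\ref{mgf})
follows by induction. Hence
$$\Prb\big(E_t,\ |\langle u,w_t\rangle|>\lambda\big)\le
  2\exp\Big(-\frac{\lambda^2}{8\Lambda\|u\|^2}\Big).$$
Taking $u=v_{t+1}$ and $\lambda=4\Lambda$, we bound by $2e^{-\Lambda}$ the
probability that the first clipping occurs at step $t+1$. The choice $u=u_i$,
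$\lambda=\Gamma$ gives the same bound. It remains to add these $T(n+2)$
probabilities.
\end{IEEEproof}

Call a state of Algorithm \ref{sampler} \emph{balanced} if every block
satisfies
$$\Big|\sum_{(a,\sigma)\in\beta}\sigma\Big|\le\Gamma,\qquad
  \Big\|\sum_{(a,\sigma)\in\beta}\sigma c_a\Big\|_\infty\le\Gamma .$$

\begin{lemma}\label{state}
Suppose that $a_1,\dots,a_{k-1}$ have been inserted, $k-1\le N$, and the state
is balanced. Then at most $4\Gamma hN$ columns have been read in full, there
are at most $2B$ blocks, and $\sum_\beta\theta_\beta\le2$. Moreover,
\textsc{Sample} returns an index with law $x^k$, and each proposal is accepted
with probability at least $e^{-4}$.
\end{lemma}
\begin{IEEEproof}
Let $N_r$ be the number of pairs that have reached level $r$, where reaching
level $L$ means being read in full. Level $r<L$ has $K_r\le N_r/B+1$ blocks.
The sum of its signs equals $2N_{r+1}-N_r$ and is at most $\Gamma K_r$.

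We show by induction that $2^rN_r\le2N$ for $r\le L$. If this holds for all
levels below $r$, then
\begin{equation}\label{count}
  \sum_{t<r}2^t\Gamma K_t\le\frac{2L\Gamma N}{B}+2^L\Gamma\le\frac2h .
\end{equation}
Therefore $2^rN_r\le N+2/h\le2N$, because $hN\ge1/h\ge2$.

For $r=L$, inequality (\ref{count}) gives $\sum_\beta\theta_\beta\le2$. By the
choice of $L$, $N_L\le2N/2^L\le4\Gamma hN$. The number of blocks is at most
$4N/B+L\le1/h+L\le2B$.

Let $s^{(r)}$ be $2^r$ times the sum of the columns that have reached level
$r$. The difference $s^{(r+1)}-s^{(r)}$ is the sum of $D_\beta$ over the blocks
of level $r$. Since $s^{(0)}=s^k$ and $s^{(L)}=\tilde s$,
\begin{equation}\label{identity}
  s^k=\tilde s-\sum_\beta D_\beta .
\end{equation}
In a balanced state $h|D_\beta(i)|\le\theta_\beta$, so
$$e^{-2\theta_\beta}\le\exp(hD_\beta(i)-\theta_\beta)\le1 .$$
Thus the middle expression is exactly the probability that $\beta$ does not
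reject $i$. The product of these probabilities is at least $e^{-4}$. By
(\ref{identity}), the probability that $i$ is proposed and accepted is
proportional to $\exp(-hs^k(i))$.
\end{IEEEproof}

Lemma \ref{walk} concerns fixed vectors, whereas MD chooses its pairs
adaptively. The next proof removes this difficulty by using the exactness of the
sampler.

\begin{theorem}\label{simulation}
Let $0<h\le1$ and $h^2N\ge1$. Every sampled run of length $N$ has an
implementation which reads at most $4\Gamma hN$ columns in full and makes
\begin{equation}\label{cost}
  \widetilde O\big((n+N)\sqrt m\,hN\big)
\end{equation}
operations, apart from the work of the rule. It can be coupled with the direct
implementation so that, with probability at least $1-\delta$, the two produce
the same indices and the same pairs.
\end{theorem}
\begin{IEEEproof}
If $h\Gamma>1/2$, the direct implementation satisfies these bounds. Otherwise
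we draw the indices by \textsc{Sample} and call \textsc{Insert} on each $a_k$.
Generate in advance an array $\mathcal U$ of independent uniform numbers, one
for the sign of the $k$th pair at each level. The rule has no access to
$\mathcal U$ or to the state of Algorithm \ref{sampler}.

Consider an auxiliary process which differs in one respect: when the state is
not balanced, it draws the index directly from $x^k$. By Lemma \ref{state},
every index in this process has law $x^k$ conditionally on the past and on the
whole array $\mathcal U$. The point $x^k$ depends only on the earlier pairs.
Hence the sequence of indices and pairs has the same law as in the direct
implementation, and it is independent of $\mathcal U$.

Condition on this sequence. The pairs in the blocks of level $r$ are then
determined by the entries of $\mathcal U$ for the lower levels. After
conditioning on those entries too, Lemma \ref{walk} applies to each block of
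level $r$. Each level holds at most $N$ pairs, and $L\le N$. By (\ref{factor}),
all states are balanced except with probability $2N^2(n+2)e^{-\Lambda}$. When
they are, the auxiliary process and the actual one coincide.

In balanced states, the probability that one of the $2N$ calls of
\textsc{Sample} needs more than $\lceil e^4\Lambda\rceil$ proposals is at most
$2Ne^{-\Lambda}$. The number $X$ of blocks opened for one proposal is a sum of
independent indicators with $\E X\le\sum_\beta2\theta_\beta\le4$. So
$\E e^X\le e^{4(e-1)}<e^7$ and $\Prb(X>\Lambda+7)\le e^{-\Lambda}$. The
expected number of proposals is at most $2Ne^4$. The three kinds of failure
thus have total probability at most
$$\big(2N^2(n+2)+2N+2Ne^4\big)e^{-\Lambda}\le\delta .$$

If none occurs, the full columns cost $O(n\Gamma hN)$ operations, the signs
cost $O(NLB)$, and sampling costs $O(N\Lambda(\ln n+\Lambda B))$. The sum is of
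order (\ref{cost}). We abort the run if it is about to exceed this budget or
the stated number of columns.
\end{IEEEproof}

We now apply Theorem \ref{simulation} to the problem (\ref{pf}), (\ref{pg}).
The switching test of \cite{bay} needs the exact constraint value at $x^k$,
which is expensive here. We choose the function to be used at each step by a
second MD instead, as in \cite{gk,njls}. For $\tau\in[-1,3/2]$ put
$$G_1=f-\tau,\qquad G_j=g_j\ \ (j\ge2),\qquad G=\max_jG_j .$$
Let $e_l$ denote the $l$th basis vector.

\begin{algorithm}[H]
\caption{Primal-dual MD at the level $\tau$}\label{pd}
\begin{algorithmic}[1]
\Procedure{MD}{$\tau,h,N$}
  \For{$k=1,\dots,N$}
    \State draw $l_k,l_k'$ independently from $x^k$ in (\ref{md})
    \State draw $j_k$ from $y^k$, where
           $y^k_j\propto\exp\big(h\sum_{t<k}z^t_j\big)$
    \State $z^k_j\gets\frac12A_j(l_k,l_k')+b_j(l_k)-\tau1_{j=1}$ for all $j$
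    \State $a_k\gets(j_k,l_k)$
  \EndFor
  \State\Return $\bar x=\frac1N\sum_ke_{l_k}$,
                $\ \bar z=\max_j\frac1N\sum_kz^k_j$
\EndProcedure
\end{algorithmic}
\end{algorithm}

This is a sampled run whose rule costs $O(m)$ operations per step. Its analysis
is the usual one.

\begin{lemma}\label{level}
Let $N=\lceil2h^{-2}\ln(3nm/\delta)\rceil$. With probability at least
$1-\delta$,
$$G(\bar x)-5h\le\bar z\le\min_{S_n(1)}G+14h .$$
\end{lemma}
\begin{IEEEproof}
By the Azuma--Hoeffding inequality, an average of $N$ adapted variables with
values in $[-R,R]$ deviates from the average of their conditional means by more
than $Rh$, in a given direction, with probability at most $\delta/(3nm)$. We
use this fact $1+m+nm\le3nm$ times.

Let $x^\circ$ minimize $G$, and put
$$\eta_k=\langle z^k,y^k\rangle-\langle c_{a_k},x^k-x^\circ\rangle .$$
We have $\|z^k\|_\infty\le3$ and $|\eta_k|\le7$. The conditional mean of
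$z_j^k$ is $G_j(x^k)$. By convexity, the conditional mean of $\eta_k$ satisfies
$$\sum_jy^k_j\big(G_j(x^k)+\langle\nabla G_j(x^k),x^\circ-x^k\rangle\big)
  \le G(x^\circ).$$
Applying (\ref{regret}) to $x^k$ and to $y^k$, we get
$$\bar z\le\frac1N\sum_k\eta_k+\frac{\ln(nm)}{hN}+\frac{13h}{2}
  \le G(x^\circ)+14h .$$

Let $\hat x=\frac1N\sum_kx^k$. For every $j$,
$$G_j(\hat x)\le\frac1N\sum_kG_j(x^k)\le\bar z+3h .$$
Finally,
\begin{align*}
  G_j(\bar x)-G_j(\hat x)
  &=\Big\langle A_j\frac{\bar x+\hat x}{2}+b_j,\ \bar x-\hat x\Big\rangle\\
  &\le\max_i\langle c_{(j,i)},\bar x-\hat x\rangle\le2h,
\end{align*}
where the last step uses the deviation bound for the variables
$c_{(j,i)}(l_k)$.
\end{IEEEproof}

\begin{theorem}\label{upper}
For $\e,\delta\in(0,1/2)$, an $\e$-solution of (\ref{pf}), (\ref{pg}) can be
found with probability at least $1-\delta$ in
\begin{equation}\label{total}
  \widetilde O\Big(\big(n+\e^{-2}\big)\frac{\sqrt m}{\e}+\frac m{\e^2}\Big)
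\end{equation}
operations, with $\widetilde O(\sqrt m/\e)$ columns read in full.
\end{theorem}
\begin{IEEEproof}
Take $h=\e/40$ and $N$ as in Lemma \ref{level}, and implement Algorithm
\ref{pd} by Theorem \ref{simulation}. We make $O(\ln(1/\e))$ runs and divide
the failure probability among the uses of these two statements. Since
$N=\widetilde O(\e^{-2})$, the stated costs follow.

Accept a level $\tau$ if $\bar z\le14h$. By Lemma \ref{level}, every
$\tau\ge f_*$ is accepted, and every accepted level comes with a point
satisfying $G(\bar x)\le19h\le\e/2$.

Since $f_*\in[-1,3/2]$, we start with $\tau_-=-1$ and a run at $\tau_+=3/2$. We
then bisect, moving $\tau_+$ to an accepted midpoint and $\tau_-$ to a rejected
one, until $\tau_+-\tau_-\le\e/2$. Throughout, $\tau_-\le f_*$ and $\tau_+$ is
accepted. The point obtained at the final $\tau_+$ violates the constraints by
at most $\e/2$ and has $f(\bar x)\le\tau_++\e/2\le f_*+\e$.
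\end{IEEEproof}

For $m\le\e^{-2}\le n$, the cost (\ref{total}) is
$\widetilde O(n\sqrt m/\e)$. For $\e^{-2}<m\le n$, the direct implementation
costs $\widetilde O(n/\e^2)$. This proves the upper bound in (\ref{main}).

\section{Lower Bound}

In the hard instances a few coordinates are slightly better than the others.
Recognizing one of them takes about $m$ noisy signs, and finding one sign in a
matrix takes about $1/(\e\sqrt m)$ reads. The notation of this section is
independent of Section III.

Let $m\ge2$ and $n\ge\e^{-2}$, and let $\e$ be below a sufficiently small
absolute constant. Let $p$ be the largest power of two not exceeding
$\min\{(m+1)/3,\,10^{-12}\e^{-2}\}$. Let $K$ be the least power of two with
$K\ge\max\{p,1/\e\}$. Put
\begin{gather*}
  \rho=\min\Big\{1,\ 100\sqrt{2\ln(100n)/p}\Big\},\\
  d=\lfloor10^{-6}\rho/\e\rfloor,\qquad\Delta=10^{-6}\rho/d .
\end{gather*}
Since $\rho\ge p^{-1/2}\ge10^6\e$, we have $1\le d\le n/2$ and
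$\e\le\Delta\le2\e$. For small $\e$ we also have $K\le10^{-12}n$ and
$\ln(100K)\le10^{-6}\sqrt K$.

Write $x=(u,y)$ with $u\in\mathbb R^d$. Split the coordinates of $y$ into $K$
groups, each of size at least $\nu=n/(4K)$. For a group $I$ let
$y(I)=\sum_{i\in I}y_i$. In each group, independently, one uniformly random
coordinate is \emph{planted}.

For every coordinate $i$ of $y$ and every $j\le p$, draw a uniform \emph{color}
$\pi_{ij}\in\{1,\dots,d\}$ and a sign $\zeta_{ij}$. The mean of the sign is
$-\rho$ if $i$ is planted and $\rho$ otherwise. Given the planted coordinates,
all these variables are independent. Define
\begin{gather*}
  q_j(x)=\frac14\Big\|u+\sum_iy_i\zeta_{ij}e_{\pi_{ij}}\Big\|^2
         +\frac14\|y\|^2,\\
  T_0=\frac{1-0.99\rho}{2},\qquad
  \gamma=\frac14\Big(\frac{T_0^2}{d}+10\Delta\Big).
\end{gather*}
The objective is $q_1$, and the constraints are
\begin{equation}\label{hard}
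  q_j(x)\le\gamma\ \ (2\le j\le p),\qquad\sum_iy_i-\sum_lu_l\le0 .
\end{equation}
If $K=p$, we add the linear constraints
\begin{equation}\label{hadamard}
  \pm\sum_IH_{rI}\,y(I)\le0,\qquad r=2,\dots,K,
\end{equation}
where $H$ is a Hadamard matrix of order $K$ whose first row consists of ones.
There are at most $3p-1\le m$ functions, and we complete the list with zero
constraints. All functions have the form required in Section II, and the
vectors $b_j$ are not random.

We say that $x$ \emph{finds} a group $I$ if its planted coordinate $i$
satisfies $y_i>y(I)/4$. Put $\omega=10^{-9}$.

\begin{lemma}\label{find}
With probability at least $0.97$, the instance is feasible and every
$\e$-solution finds at least $5\omega K$ groups.
\end{lemma}
\begin{IEEEproof}
Let $P$ be the set of planted coordinates, and condition on it. By Hoeffding's
inequality and $p\le K\le n$, with probability at least $0.98$ we have
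\begin{gather}
  \frac1p\sum_j\zeta_{ij}\ge\E\zeta_{i1}-0.01\rho
     \quad\text{for all }i,\label{rows}\\
  \bar\zeta_j:=\frac1K\sum_{i\in P}\zeta_{ij}\le-0.99\rho
     \quad\text{for all }j.\label{cols}
\end{gather}
For $\rho=1$ the signs are deterministic, and both statements hold surely.

We use the following consequence of Bousquet's inequality \cite{bousquet}. Let
$X_1,\dots,X_K$ be i.i.d.\ centered vectors with $\|X_i\|\le1$ and
$\E\langle w,X_i\rangle^2\le V$ for all unit vectors $w$. Then
$Z=\|\sum_iX_i\|$ satisfies
$$\Prb\big(Z>2\E Z+\sqrt{2KV\ell}+2\ell\big)\le e^{-\ell}.$$
Take $X_i=\zeta_{ij}(e_{\pi_{ij}}-\mathbf 1/d)$ for $i\in P$, and denote the
norm of their sum by $Z_j$. Here $V=1/d$ and $\E Z_j\le\sqrt K$. Put
$\ell=\ln(100K)$. With probability at least $0.99$, all $j\le p$ satisfy
$Z_j\le4\sqrt K+\sqrt{2K\ell/d}$, and hence
\begin{equation}\label{orth}
  \frac{Z_j^2}{4K^2}\le\frac8K+\frac{\ell}{Kd}\le9\Delta .
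\end{equation}
The last step uses $1/K\le\Delta$ and
$\ell/K\le10^{-6}K^{-1/2}\le10^{-6}\rho$. Assume from now on that
(\ref{rows})--(\ref{orth}) hold.

Consider the point with $u=\mathbf 1/(2d)$, $y_i=1/(2K)$ on $P$, and $y_i=0$
elsewhere. It satisfies all linear constraints. Separating the component along
$\mathbf 1$, we obtain at this point
$$4q_j=\frac{(1+\bar\zeta_j)^2}{4d}+\frac{Z_j^2}{4K^2}+\frac1{4K}\le4\gamma .$$
So the instance is feasible and $f_*\le\gamma$.

Now let $x=(u,y)$ be an $\e$-solution. Then $q_j(x)\le\gamma+\e$ for all
$j\le p$. Put $Y=\sum_iy_i$, $Y_P=\sum_{i\in P}y_i$ and
$$T=1-Y+\frac1p\sum_j\sum_iy_i\zeta_{ij}.$$
Apply $\|w\|^2\ge\langle\mathbf 1,w\rangle^2/d$ in each $q_j$ and average over
$j$. Jensen's inequality gives
\begin{equation}\label{sound}
  T^2+d\|y\|^2\le T_0^2+14d\Delta\le T_0^2+10^{-4}\rho .
\end{equation}
Since $2T_0\ge0.01$, it follows that
$$T\le T_0+0.01\rho=\tfrac12-0.485\rho .$$
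On the other hand, (\ref{hard}) gives $Y\le(1+\e)/2$. Together with
(\ref{rows}) and $\e\le10^{-6}\rho$, this yields
\begin{equation}\label{Tlow}
  T\ge1-2T_0Y-2\rho Y_P\ge\tfrac12+0.49\rho-2\rho Y_P .
\end{equation}
Therefore $Y_P\ge0.48$.

Next we show that $\|y\|^2\le10^7/K$. If $K=p$, then (\ref{hadamard}) and the
orthogonality of the rows of $H$ give
$$K\|y\|^2\le K\sum_Iy(I)^2\le1+K\e^2\le2 .$$
If $K>p$, then $K<2/\e$. Since $Y_P\le Y\le0.51$, inequality (\ref{Tlow})
implies $T\ge1/2-\rho$, and so $T^2\ge T-1/4\ge T_0^2-\rho$. Now (\ref{sound})
gives
$$\|y\|^2\le2\rho/d\le4\cdot10^6\e\le10^7/K .$$

If $x$ finds $W$ groups, the Cauchy--Schwarz inequality gives
$$0.48\le Y_P\le\tfrac14+\sqrt W\,\|y\|\le\tfrac14+\sqrt{10^7W/K}.$$
Hence $W\ge5\omega K$.
\end{IEEEproof}

Give the $l$th coordinate of $u$ the color $l$ and the sign $+1$ in every
matrix. For $j\le p$, the diagonal of $A_j$ is not random. An off-diagonal
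entry is half the product of the two signs if the two colors agree, and zero
otherwise. For a coordinate $i$ of $y$, call the item $(i,j)$ \emph{exposed}
once a nonzero off-diagonal entry in row or column $i$ of $A_j$ has been read.

\begin{lemma}\label{expose}
If a method reads at most $M$ matrix entries, then the number $Q$ of exposed
items satisfies $\E Q\le8M/d$.
\end{lemma}
\begin{IEEEproof}
Call an item \emph{fresh} if it is not exposed and has taken part in fewer than
$d/2$ off-diagonal reads. Suppose that the next read is off-diagonal and
involves a fresh item. Condition on the past answers, the random numbers of the
method, all signs, and the colors of all other items. The only restriction on
the color of the fresh item is that it differs from the colors of its earlier
partners. It is therefore uniform on more than $d/2$ values, and the read
exposes the item with probability at most $2/d$.

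Each read involves at most two items. So the expected number of items exposed
while fresh is at most $4M/d$. Every other exposed item has taken part in at
least $d/2$ reads, and there are at most $4M/d$ such items.
\end{IEEEproof}

\begin{theorem}\label{lower}
There are absolute constants $c,\e_0>0$ with the following property. Let
$\e\le\e_0$, $m\ge2$ and $n\ge\e^{-2}$. Suppose that a randomized method reads
at most $M$ matrix entries and returns an $\e$-solution of every feasible
problem (\ref{pf}), (\ref{pg}) with probability at least $2/3$. Then
$$M\ge\frac{cn}{\e}\max\Bigg\{1,\sqrt{\frac{\min\{m,\e^{-2}\}}{\ln n}}\Bigg\},$$
even if all vectors $b_j$ are given for free.
\end{theorem}
\begin{IEEEproof}
We may assume that on every input, feasible or not, the method stops after at
most $M$ reads and returns a point of the simplex. Run it on the random
instance, and let $W$ be the number of groups found by its output. By Lemma
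\ref{find},
\begin{equation}\label{EW}
  \E W\ge(2/3-0.03)\,5\omega K\ge3\omega K .
\end{equation}

Treat the colors as internal random numbers. The method then becomes a
procedure which reads signs, and it reads only those of the exposed items, each
once. Let $Q_i$ count the signs read for the coordinate $i$, and put
$Q_I=\sum_{i\in I}Q_i$.

Fix a group $I$, the planted coordinates of the other groups, and a number
$t>0$. Halt the procedure if $Q_I$ is about to exceed $t$. Let $\Prb_i$ be the
law of its random numbers and observations when $i\in I$ is planted. Let
$\Prb_0$ be this law when no coordinate of $I$ is planted. Their total
variation distance satisfies
\begin{equation}\label{tv}
  \mathrm{TV}(\Prb_0,\Prb_i)\le2\rho\sqrt{\E_0Q_i}.
\end{equation}
Indeed, for $\rho\le1/2$ the chain rule gives
$$\mathrm{KL}(\Prb_0\|\Prb_i)=\rho\ln\frac{1+\rho}{1-\rho}\;\E_0Q_i
  \le4\rho^2\,\E_0Q_i,$$
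and Pinsker's inequality applies. For $\rho>1/2$, the two runs can be coupled
until a sign of $i$ is read, so the distance is at most
$\Prb_0(Q_i\ge1)\le\sqrt{\E_0Q_i}$.

Let $F_i$ be the event that the procedure is not halted and returns a point
with $y_i>y(I)/4$. At most three of these events occur together, and
$\sum_{i\in I}\E_0Q_i\le t$. By (\ref{tv}) and the Cauchy--Schwarz inequality,
the original run satisfies
\begin{align*}
  \Prb(I\text{ is found},\ Q_I\le t)
  &=\frac1{|I|}\sum_{i\in I}\Prb_i(F_i)\\
  &\le\frac3\nu+2\rho\sqrt{\frac t\nu}.
\end{align*}
Take $t=\omega^2\nu/(4\rho^2)$. Since $3/\nu\le\omega$, the right side is at
most $2\omega$. At most $Q/t$ groups have $Q_I>t$, and therefore
$\E W\le2\omega K+\E Q/t$. Comparing with (\ref{EW}) and using Lemma
\ref{expose}, we get
$$\frac{8M}{d}\ge\E Q\ge\omega Kt=\frac{\omega^3n}{16\rho^2}.$$
As $d\ge10^{-6}\rho/(2\e)$, the number $M$ is at least a constant multiple of
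$n/(\rho\e)$. The definitions of $\rho$ and $p$ give the claim.
\end{IEEEproof}

\section{Remarks}

\textbf{Remark 1}. Sparse linear constraints need not be counted in $m$.
Suppose that there are $\mathcal M$ further homogeneous linear constraints with
coefficients in $[-1,1]$, each given by a sorted list of at most $S$ nonzero
entries. Include them in Algorithm \ref{pd}. When one of them is drawn, add its
coefficient vector directly to $\tilde s$, which takes $O(S\ln n)$ operations
in the tree. Identity (\ref{identity}) is preserved, so the proofs are
unchanged and (\ref{total}) grows by $\widetilde O((\mathcal M+S)/\e^2)$.

The example of \cite{bay} has one quadratic function and sparse linear
constraints. For a positive semidefinite matrix its cost becomes
$$\widetilde O\Big(\frac n\e+\frac1{\e^3}+\frac{\mathcal M+S}{\e^2}\Big),$$
in place of $\widetilde O((n+\mathcal M)/\e^2)$. For $m=2$, the instances of
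Section IV consist of a quadratic form and one dense homogeneous linear
constraint, and they already require $\Omega(n/\e)$ reads.

\textbf{Remark 2}. Theorem \ref{simulation} remains true when all columns
change sign: replace $u_i$ by $-u_i$ for $i\ge1$. The method of Grigoriadis and
Khachiyan \cite{gk}, in the form of \cite[Proposition~1]{bouland}, is a sampled
run for each player when the payoff matrix is symmetric positive semidefinite
with entries in $[-1,1]$. We can apply Theorem \ref{simulation} with $m=1$ to
one player and then to the other. An $\e$-equilibrium of such an $n\times n$
game is thus found in $\widetilde O(n/\e+\e^{-3})$ operations instead of
$\widetilde O(n/\e^2)$.

\textbf{Remark 3}. We fix the number of steps in advance because the adaptive
stopping rule of \cite{bay} can fail under column sampling. That rule stops at
the first $k$ with $2R(\sum_{i\le k}M_i^2)^{1/2}\le\e k$, where $M_i$ are the
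norms of the sampled gradients and $R^2$ bounds the Bregman divergence. Take
the Euclidean setup on $S_2(1)$ with $R=1$, the zero constraint and
$A=\mathrm{diag}(1,\e/2)$. With probability $1/2$ the second column is drawn
first, and the method returns its starting point $(1/2,1/2)$. The expected
error is then at least $1/16-\e/8$. None of our proofs uses the convergence
theorem of \cite{bay}.

\section{Conclusion}

For convex quadratic problems on the simplex, a run of randomized MD can be
reproduced from about $\sqrt m/\e$ full columns and a number of further entries
that depends only logarithmically on the dimension. For
$n\ge\max\{m,\e^{-2}\}$, the better of this implementation and the direct one
is optimal up to logarithmic factors among all methods that read matrix entries
by position. We have not determined the exact logarithmic factors, or whether
the term $\sqrt m/\e^3$ in (\ref{total}) can be removed when $n<\e^{-2}$.

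\end{document}
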